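# SPARSITY AND SUPPORT ERROR IN OFF-GRID RECOVERY OF POSITIVE LINE SPECTRA FROM COMPRESSED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies which lines atomic norm-regularized least squares returns when a length-$N$ signal with $s$ lines of positive amplitude is observed through $M$ Gaussian measurements. The noise is independent of the sensing matrix, and the regularization parameter exceeds a stated noise threshold. First, for arbitrary frequencies, $M\gtrsim s\log(eN/s)$ measurements ensure that the solution has $O(s)$ lines. Second, suppose that the lines form narrow clusters of bounded size, spaced at a sufficiently large multiple of $\log(2s)/N$. Then $M\gtrsim s\log N$ measurements ensure that no line is detected away from the clusters and that no cluster receives more lines than it contains. This needs no minimum amplitude and no separation inside a cluster. Clusters strong enough to be resolved are recovered with the minimax super-resolution exponents, although the estimator is not given $s$. Third, the order $\log(s)/N$ cannot be reduced: for large $s$, spurious lines occur at spacing $\log(s)/(3N)$, even without noise.

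***Index Terms*—** Atomic norm, compressed sensing, off-grid support detection, model order, super-resolution.

## 1. INTRODUCTION

On a grid, the support selected by $\ell_1$-regularized least squares is well understood. Under restricted eigenvalue conditions it has $O(s)$ elements [2, 3], and with order $s\log N$ Gaussian measurements it contains no false element [4]. Both facts rely on incoherent atoms, which a continuous dictionary does not have.

Shen, Romberg and Gu [1] recover a compressed line spectrum by atomic norm regularization and read its support from the dual polynomial. Their error bound asks for $M\gtrsim s^2\log s$, and its proof takes for granted that the solution is spanned by $s$ atoms. They leave open the choice of the regularization parameter and the error of the detected positions.

Most support guarantees concern separated frequencies. In that setting, without compression, Tang, Bhaskar and Recht [5] bounded the spurious mass and conjectured that it vanishes when the regularization is large enough. The correct number of lines is obtained in [6] for small noise under a non-degeneracy hypothesis. It is obtained in [7] for a tapered data fit, under conditions on the smallest amplitude and the dynamic range. With random features, [8] needs random signs or order $s^{3/2}$ measurements.

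For unseparated positive lines, [10] proves stability but does not count the lines returned. The closest result is [9]. It treats one collapsing cluster, assumes that a limit certificate is non-degenerate, and requires noise and regularization small enough to resolve the cluster. The minimax errors for clusters of known size are given in [11].

With Gaussian measurements, the signal itself can be recovered under separation [12], or without separation by Hankel methods [13, 14]. The latter use order $s\log^2N$ measurements, or a number that depends on a condition number. These works do not count the lines returned by the atomic norm in noise.

### 1.1. Problem Formulation

Let $\mathbf a_\omega=(e^{\mathrm i\omega n})_{n=1}^N$ and $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}\mathbf u^{\mathrm H}\mathbf v$. The model is that of [1]:

$$\mathbf x^*=\sum_{a=1}^s c_a\mathbf a_{\omega_a},\qquad c_a>0,\tag{1}$$

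$$\mathbf y=\Phi\mathbf x^*+\mathbf w.\tag{2}$$

Here $\Phi\in\mathbb R^{M\times N}$, $2\le M\le N$, has i.i.d. $\mathcal N(0,1/M)$ entries. The noise is any vector independent of $\Phi$ with $\|\mathbf w\|\le\sigma\sqrt M$, and we condition on it. For $\tau>0$, the estimate $\hat{\mathbf x}$ solves

$$\min_{\mathbf x}\ \tfrac12\|\mathbf y-\Phi\mathbf x\|^2+\tau\|\mathbf x\|_{\mathcal A},\tag{3}$$

where $\|\mathbf x\|_{\mathcal A}$ is the least mass of a measure $\mu\ge0$ with $\mathbf x=\int\mathbf a_\omega\,d\mu$. The *lines* of $\hat{\mathbf x}$ are the atoms $(\hat\omega,\hat c)$ of this measure. Their frequencies belong to the set detected by the method of [1],

$$\hat{\mathcal S}=\{\omega:\langle\Phi^{\mathrm T}(\mathbf y-\Phi\hat{\mathbf x}),\mathbf a_\omega\rangle=\tau\}.\tag{4}$$

Distances between frequencies are taken on the circle. The letter $C$ denotes absolute constants that may change from line to line, and subscripts show any dependence on parameters.

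### 1.2. Main Contribution

Theorem 1 shows that $|\hat{\mathcal S}|\le Cs$ for every configuration of frequencies, with the on-grid number of measurements. Up to the constant, this supplies the step assumed in [1].

Theorem 2 is the main result. For narrow, well-spaced clusters it replaces $Cs$ by $s$, cluster by cluster, whether or not the lines can be resolved. It also bounds the position errors. The number of measurements stays linear in $s$.

Theorem 3 shows that the spacing required in Theorem 2 has the right order, and that the solution can have more than $s$ lines.

## 2. SPARSITY OF THE SOLUTION UNDER A GENERAL SENSING MATRIX

We first normalize. Put $t=N\omega\in\mathbb T=\mathbb R/2\pi N\mathbb Z$ and $\mathbf b(t)=\mathbf a_{t/N}/\sqrt N$, and multiply $\mathbf x^*,\mathbf y,\mathbf w$ by $\sqrt N/\tau$. Then $\mathbf x^*=\int\mathbf b\,d\mu^*$, where $\mu^*$ has masses $c_a/\varepsilon$ and

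$$\varepsilon=\tau/N.$$

Theorems are stated in the original units. Lemmas, Proposition 1 and proofs use the normalized units.

Problem (3) becomes the case $\Psi=\Phi$, $U=\mathbb T$ of

$$\min_{\mu\ge0,\ \operatorname{supp}\mu\subset U}\ \tfrac12\Big\|\Psi\mathbf x^*+\mathbf w-\Psi\!\int\mathbf b\,d\mu\Big\|^2+\mu(U),\tag{5}$$

where $\Psi$ is a real matrix and $U$ is a closed set containing $\operatorname{supp}\mu^*$. For a solution $\hat\mu$, write

$$\mathbf h=\int\mathbf b\,d(\hat\mu-\mu^*),\qquad \mathbf q=\Psi^{\mathrm T}(\mathbf w-\Psi\mathbf h),\qquad \eta(t)=\langle\mathbf q,\mathbf b(t)\rangle.$$

The necessary and sufficient optimality conditions are

$$\eta\le1\ \text{on }U,\qquad \eta=1\ \text{on }\operatorname{supp}\hat\mu.\tag{6}$$

They imply that the residual is the projection of the data onto the convex set $\{\mathbf r:\langle\Psi^{\mathrm T}\mathbf r,\mathbf b\rangle\le1\text{ on }U\}$. The residual is therefore unique and continuous in the data. Moreover, any two pairs $(\mathbf q,\mu)$ and $(\mathbf q',\mu')$ satisfying (6) obey

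$$\Big\langle\mathbf q-\mathbf q',\int\mathbf b\,d(\mu-\mu')\Big\rangle\ge0.\tag{7}$$

Let $\Sigma_k$ be the set of complex combinations of at most $k$ atoms, with no separation, and let

$$\|\mathbf v\|_{(k)}=\sup\{\langle\mathbf v,\mathbf u\rangle:\mathbf u\in\Sigma_k,\ \|\mathbf u\|\le1\}.$$

The first lemma replaces incoherence. Every detected line costs the dual vector a fixed amount of energy, however close the lines are.

**Lemma 1.** *There is an absolute $\kappa>0$ such that, if $\langle\mathbf q,\mathbf b(t)\rangle=1$ at $k$ distinct points of $\mathbb T$, then $\|\mathbf q\|_{(k)}\ge\kappa\sqrt k$.*

*Proof.* See Section 6.1. □

The proof counts zeros by Jensen's formula, as Polyanskiy and Wu [15] did for mixture likelihoods. A continuity argument, similar to the one used on a grid in [3], then gives the following.

**Proposition 1.** *There is an absolute integer $A_0$ with the following property. Let $s\le N/2$ and $k=A_0s$. Suppose that $\frac12\|\mathbf u\|\le\|\Psi\mathbf u\|\le2\|\mathbf u\|$ on $\Sigma_{2k}$ and that $\|\Psi^{\mathrm T}\mathbf w\|_{(2k)}\le\sqrt s$. Then $\eta=1$ at fewer than $k$ points, $\mathbf h$ is unique, and*

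$$\|\Psi\mathbf h\|\le6\sqrt s,\qquad\|\mathbf h\|\le12\sqrt s.$$

*Proof.* See Section 6.2. □

Gaussian matrices meet these hypotheses at the on-grid rate.

**Lemma 2.** *Let $s\le N$, $k\ge s$ and $\Lambda=k\log(eN/s)$. With probability at least $1-Ce^{-\Lambda}$,*

$$\big|\|\Phi\mathbf u\|-\|\mathbf u\|\big|\le C\sqrt{\Lambda/M}\,\|\mathbf u\|\ \text{ on }\Sigma_k,\qquad\|\Phi^{\mathrm T}\mathbf w\|_{(k)}\le C\sqrt{\Lambda/M}\,\|\mathbf w\|.$$

*Proof.* See Section 6.3. □

## 3. RECOVERY ERRORS AND SUPPORT DETECTION

**Theorem 1.** *There is an absolute constant $A$ such that, if $M\ge As\log(eN/s)$, the following holds with probability at least $1-Ce^{-s\log(eN/s)}$. For all signals (1) and all $\tau\ge A\sigma\sqrt{N\log(eN/s)}$, problem (3) has a unique solution, and*

$$|\hat{\mathcal S}|\le Cs,\qquad\|\hat{\mathbf x}-\mathbf x^*\|^2\le Cs\tau^2/N.$$

*Proof.* Apply Lemma 2 with $k=2A_0s$, and then Proposition 1. □

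At the smallest admissible $\tau$, the squared error is at most $C\sigma^2s\log(eN/s)$. This is the on-grid order. Unlike the bound in [1], it does not grow with the amplitudes.

We turn to the positions of the detected lines.

**Theorem 2.** *For every integer $p\ge1$ there are constants $A_p,C_p$ with the following property. Fix a signal (1) whose frequencies form clusters, the $i$-th consisting of $p_i\le p$ lines within $1/(A_pN)$ of a centre $\theta_i$. Suppose that*

$$\max_i\sum_{i'\ne i}\frac1{N|\theta_i-\theta_{i'}|}\le\frac1{A_p}.\tag{8}$$

*If $M\ge A_ps\log N$ and $\tau\ge A_p\sigma\sqrt{N\log N}$, then with probability at least $1-C/N$ the solution of (3) is unique and has these properties.*

1. *Every point of $\hat{\mathcal S}$ lies within $1/N$ of a centre, and at most $p_i$ of them lie within $1/N$ of $\theta_i$. In particular, $|\hat{\mathcal S}|\le s$.*

2. *For $0\le l\le2p$, with sums over the true and the estimated lines of cluster $i$,*
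$$\Big|\sum c_a\big(N(\omega_a-\theta_i)\big)^l-\sum\hat c\,\big(N(\hat\omega-\theta_i)\big)^l\Big|\le C_p\varepsilon.$$

3. *Suppose that the lines of cluster $i$ are at least $d/N$ apart, where $0<d\le1$, and have amplitudes at least $C_p\varepsilon d^{1-2p_i}$. Then the cluster receives exactly $p_i$ lines, which can be labelled so that*
$$N|\hat\omega_a-\omega_a|\le\frac{C_p\varepsilon}{c_a\,d^{2p_i-2}},\qquad|\hat c_a-c_a|\le\frac{C_p\varepsilon}{d^{2p_i-1}}.$$

*Proof.* See Section 6.6. □

Condition (8) holds whenever the centres are $CA_p\log(2s)/N$ apart. Parts 1 and 2 assume nothing about the amplitudes or about the gaps inside a cluster. Thus the estimator may merge or drop lines that it cannot resolve, but it does not overcount.

The exponents $2p_i-2$ and $2p_i-1$ in part 3 are the minimax exponents found in [11] for uncompressed data of known order. For isolated lines and the smallest admissible $\tau$, every line with $c_a\ge C\sigma\sqrt{\log N/N}$ is found. Its position error is at most $C\sigma\sqrt{\log N}/(c_aN^{3/2})$, whatever the other amplitudes are.

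Two lemmas lead to Theorem 2. The first shows that compression acts as a uniformly small perturbation of the dual polynomial.

**Lemma 3.** *For every $\delta>0$ there is $C_\delta$ with the following property. Fix $\mathbf x^*,\mathbf w,U$, and suppose that $M\ge C_\delta s\log N$ and $\|\mathbf w\|^2\le M/(C_\delta\log N)$. With probability at least $1-C/N$, Proposition 1 applies to $\Psi=\Phi$, and $e(t)=\eta(t)+\langle\mathbf h,\mathbf b(t)\rangle$ satisfies*

$$\|e\|_\infty\le\delta\Big(1+\sup_t|\mathbf b(t)^{\mathrm H}\mathbf h|\Big).$$

*Proof.* See Section 6.4. □

The proof is a leave-one-out argument, as in the on-grid analysis of [18]. Proposition 1 makes it possible off the grid, because it shows that the difference of two solutions is sparse.

The second lemma treats a single cluster. Let $K(t)=\sin(t)/t$ and $I=[-1,1]$. A *local solution of order $p$* consists of finite measures $\mu,\hat\mu\ge0$ on $I$ and a function $e\in C^\infty(I)$. We require that $\mu$ be supported on at most $p$ points and that, with $\nu=\mu-\hat\mu$,

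$$F=1-K*\nu-e$$

be nonnegative on $I$ and vanish on $\operatorname{supp}\hat\mu$. Write $\nu(\phi)=\int\phi\,d\nu$, and let $\|\nu\|_*$ be the norm of $\nu$ in the dual of $C^{2p}(I)$.

**Lemma 4.** *Local solutions of order $p$ have the following properties.*

*(a) $\|\nu\|_*\le C_p(1+\|e\|_{C^{2p}})$.*

*(b) There is an integer $m=m(p)\ge2p$ such that, if $\operatorname{supp}\mu\subset[-1/m,1/m]$ and $\|e\|_{C^m}\le1/m$, then $F$ has at most $p$ distinct zeros in $I$, and $1-K*\nu\ge1/m$ for all real $|t|\ge1$.*

*Proof.* See Section 6.5. □

As the cluster collapses, the dual polynomial approaches a convex combination of two consecutive limit certificates of the kind introduced in [9]. For the kernel $K$, we verify that these certificates are non-degenerate at every order.

## 4. NECESSITY OF LOGARITHMIC SPACING

**Theorem 3.** *There is an absolute constant $A$ with the following property. Let $s\ge A$ be even and let $As\log N\le M\le N$. There are $s$ frequencies, pairwise at least $\log(s)/(3N)$ apart, such that the following holds. Fix $\tau\ge A\sigma\sqrt{N\log N}$ and any amplitudes $c_a\ge A\varepsilon$. With probability at least $1-C/N$, the solution of (3) has a line farther than $1/N$ from every true frequency. If $\min_ac_a/\varepsilon$ also exceeds a threshold depending only on $N$, the solution has more than $s$ lines on this event.*

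*Proof.* See Section 6.7. □

The slowly decaying sidelobes of the true lines add coherently and force a false line. This happens for $\mathbf w=\mathbf 0$ and for arbitrarily small $\tau$.

The conjecture in [5] concerns complex amplitudes without compression. Theorems 2 and 3 answer the corresponding question for problem (3): the minimum spacing that rules out spurious lines has order $\log(s)/N$.

## 5. CONCLUSION

For positive line spectra and Gaussian measurements, suitably regularized atomic norm least squares returns $O(s)$ lines without any separation. For narrow clusters of bounded size satisfying (8), it does not overcount, and it attains the minimax super-resolution exponents from order $s\log N$ measurements. The logarithmic spacing between clusters is necessary in order.

The constants $A_p$ and $C_p$ come from compactness and are not explicit. The exact count for groups of lines whose mutual distances are comparable to $1/N$ remains open, and only Theorem 1 applies to them.

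## 6. PROOF

### 6.1. The Proof of Lemma 1

The function $\eta=\langle\mathbf q,\mathbf b\rangle$ has mean zero and frequencies in $[-1,1]$. Divide $\mathbb T$ into $N$ closed cells of length $2\pi$, and let $m_l$ be the maximum of $|\eta|$ on cell $l$. Call the cell *heavy* if $m_l\ge1/2$. We claim that

$$k\le C\sum_{\text{heavy}}m_l.\tag{9}$$

If all cells are heavy, this follows from $k\le2N$.

Otherwise, the zeros of $1-\eta$ lie in maximal runs of heavy cells. Let run $i$ have length $\ell_i\ge2\pi$ and left endpoint $t_i$. Then $|1-\eta(t_i)|\ge1/2$.

Choose $\chi$ whose Fourier transform is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For complex $z$,

$$1-\eta(z)=\int_{\mathbb R}(1-\eta(u))\chi(z-u)\,du,\qquad|\chi(z)|\le\frac{Ce^{2|\operatorname{Im}z|}}{1+|z|^2}.$$

Let $H\subset\mathbb R$ be the periodic union of the heavy cells. For $|z-t_i|\le2\ell_i$ we have $1+|u-t_i|^2\le2(1+4\ell_i^2)(1+|u-z|^2)$, so

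$$|1-\eta(z)|\le e^{C\ell_i}(1+I_i),\qquad I_i=\int_H\frac{|\eta(u)|\,du}{1+(u-t_i)^2}.$$

By Jensen's formula on this disc, run $i$ contains at most $C(\ell_i+I_i)$ zeros. Now $\sum\ell_i\le4\pi\sum_{\text{heavy}}m_l$. The points $t_i$ and their periodic translates are $2\pi$-separated, so also $\sum I_i\le C\sum_{\text{heavy}}m_l$. This proves (9).

Select $k$ heavy cells, or all of them if there are fewer. In each, take a point $u_l$ with $|\eta(u_l)|=m_l$, and put

$$\mathbf u=\sum_l\operatorname{sign}(\eta(u_l))\,\mathbf b(u_l)\in\Sigma_k.$$

In either case $\langle\mathbf q,\mathbf u\rangle\ge k/C$. The large sieve inequality [20] gives $\|\sum\alpha_l\mathbf b(u_l)\|^2\le2\sum|\alpha_l|^2$ for $2\pi$-separated points. Splitting the cells into three classes of non-adjacent cells yields $\|\mathbf u\|^2\le6k$. □

### 6.2. The Proof of Proposition 1

We use the Christoffel-function certificate of [16, Proposition 2.1]. Let $\mathbf v_\omega=(e^{\mathrm i\omega n})_{n=0}^N$, let $\Pi$ be the orthogonal projector onto the span of the $\mathbf v_{\omega_a}$, and put

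$$\varphi(\omega)=\|\Pi\mathbf v_\omega\|^2/(N+1).$$

Then $0\le\varphi\le1$ and $\varphi(\omega_a)=1$, and the mean of $\varphi$ is $\bar\varphi=s/(N+1)$.

The polynomial $(\varphi-\bar\varphi)/(1-\bar\varphi)$ has mean zero, so it equals $\langle\mathbf q^*,\mathbf b\rangle$ for some $\mathbf q^*$. The pair $(\mathbf q^*,\mu^*)$ satisfies (6). By Parseval's identity and $\varphi^2\le\varphi$,

$$\frac{\|\mathbf q^*\|^2}{2N}\le\frac{\bar\varphi}{1-\bar\varphi}\le\frac{2s}N.$$

Hence $\|\mathbf q^*\|\le2\sqrt s$.

Replace $(\mathbf x^*,\mathbf w)$ by $(\lambda\mathbf x^*,\lambda\mathbf w)$ for $0\le\lambda\le1$, and let $R(\lambda)=\|\Psi\mathbf h\|$. This function is continuous, and $R(0)=0$. Suppose that $R(\lambda)\le7\sqrt s$. Then

$$\|\mathbf q\|_{(k)}\le\sqrt s+2R\le15\sqrt s.$$

If $A_0>(15/\kappa)^2$, Lemma 1 shows that $\eta=1$ at fewer than $k$ points. Thus $\mathbf h\in\Sigma_{2k}$, and (7) gives

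$$R^2\le\langle\lambda\Psi^{\mathrm T}\mathbf w-\mathbf q^*,\mathbf h\rangle\le3\sqrt s\,\|\mathbf h\|\le6\sqrt s\,R.$$

So $R$ takes no value in $(6\sqrt s,7\sqrt s]$. By continuity $R(1)\le6\sqrt s$, and the count and both bounds follow. Two solutions differ by an element of $\Sigma_{2k}\cap\ker\Psi=\{\mathbf 0\}$. □

### 6.3. The Proof of Lemma 2

Let $\mathbf g\in\mathbb C^N$ have independent standard Gaussian real and imaginary parts. We first prove

$$\mathbb E\|\mathbf g\|_{(k)}\le C\sqrt\Lambda.\tag{10}$$

As in [13], we lift to Hankel matrices, but we use power weights of the kind studied in [17].

Index the coordinates from $0$, and let $n_0=\lfloor(N-1)/2\rfloor$. For $0\le i,j\le n_0$, put $\rho_{ij}=((i+1)(j+1))^{1/4}$ and

$$H(\mathbf u)_{ij}=\frac{u_{i+j}}{\rho_{ij}},\qquad G(\mathbf g)_{ij}=\frac{g_{i+j}\,\rho_{ij}}{i+j+1}\,1_{\{i+j\le n_0\}}.$$

Let $\mathcal H$ and $\mathcal G$ be block diagonal, with these first blocks and with second blocks built in the same way from the reversed vectors. If $N$ is odd, omit the middle coordinate from the second block of $\mathcal G$.

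Then $\langle\mathbf g,\mathbf u\rangle=\langle\mathcal G,\mathcal H\rangle$. For $\mathbf u\in\Sigma_k$, the rank of $\mathcal H$ is at most $2k$. Since $\sum_{i+j=n}\rho_{ij}^{-2}\le4$, we have $\|\mathcal H\|_F^2\le8\|\mathbf u\|^2$. Let $\sigma_l$ be the singular values of $\mathcal G$ in decreasing order, and let $\beta=\sqrt{\log(eN/s)}\ge1$. It follows that

$$\|\mathbf g\|_{(k)}^2\le8\sum_{l\le2k}\sigma_l^2\le Ck\beta^2+C\sum_l(\sigma_l-4\beta)_+^2.\tag{11}$$

The Hermitian dilation of $\mathcal G$ has size at most $4N$. It has the form $\sum\xi_nB_n$ with independent real standard Gaussians $\xi_n$. The matrix $\sum B_n^2$ is diagonal, with entries at most

$$2\sum_{j\ge0}\frac{\sqrt{(i+1)(j+1)}}{(i+j+1)^2}\le2\sqrt{i+1}\sum_{l>i}l^{-3/2}\le6.$$

The bound $\mathbb E\operatorname{tr}e^{\beta\sum\xi_nB_n}\le\operatorname{tr}e^{\beta^2\sum B_n^2/2}$ from [21], together with $x_+^2\le e^{\beta x}$, gives

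$$\mathbb E\sum_l(\sigma_l-4\beta)_+^2\le4Ne^{-\beta^2}\le2s.$$

With (11), this proves (10).

For a subset $T$ of the real unit ball with Gaussian width $w(T)$, the matrix deviation inequality [22] states that

$$\sup_{\mathbf v\in T}\big|\|\Phi\mathbf v\|-\|\mathbf v\|\big|\le C\big(w(T)+\sqrt\Lambda\big)/\sqrt M$$

with probability at least $1-2e^{-\Lambda}$. Apply it to the real and the imaginary parts of the unit vectors of $\Sigma_k$. Their widths are bounded by (10), which gives the first assertion.

The vector $\Phi^{\mathrm T}\mathbf w$ is centred Gaussian with real covariance at most $\|\mathbf w\|^2/M$ times the identity. Jensen's inequality, (10) and Gaussian concentration give the second assertion. □

### 6.4. The Proof of Lemma 3

It suffices to prove the bound with $12\delta$ in place of $\delta$, for $\delta\le1/8$. Let $k=A_0s$ and $E=\Phi^{\mathrm T}\Phi-\mathrm{Id}$. By Lemma 2 at order $4k+4$ and polarization, with probability at least $1-C/N$,

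$$|\mathbf u^{\mathrm H}E\mathbf u'|\le\delta\|\mathbf u\|\|\mathbf u'\|\ \text{ for }\mathbf u,\mathbf u'\in\Sigma_{2k+2},\qquad\|\Phi^{\mathrm T}\mathbf w\|_{(2k+2)}\le\sqrt s.\tag{12}$$

Fix a real unit vector $\mathbf v\in\Sigma_2$. Put $P=\mathrm{Id}-\mathbf v\mathbf v^{\mathrm T}$ and $\boldsymbol\xi=\Phi\mathbf v$. Consider (5) with $\Psi\mathbf u=(\Phi P\mathbf u,\mathbf v^{\mathrm T}\mathbf u)$ and noise $(\mathbf w,0)$, and denote its error and dual vector by $\mathbf h'$ and $\mathbf q'$.

The vector $\mathbf r'=\mathbf w-\Phi P\mathbf h'$ is part of the residual. It is determined by $\Phi P$, so it is independent of $\boldsymbol\xi$. Except with probability $N^{-2}$,

$$|\boldsymbol\xi^{\mathrm T}\mathbf r'|\le C\|\mathbf r'\|\sqrt{\log N/M}.\tag{13}$$

Assume (12) and (13). Since $P\Sigma_{2k}\subset\Sigma_{2k+2}$, Proposition 1 applies to both problems. It gives $\|\mathbf r'\|\le\|\mathbf w\|+6\sqrt s$, so $|\boldsymbol\xi^{\mathrm T}\mathbf r'|\le\delta$ for large $C_\delta$. It also shows that $\mathbf d=\mathbf h-\mathbf h'$ lies in $\Sigma_{2k}$.

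With $\alpha=\mathbf v^{\mathrm T}\mathbf h'$, we have $\mathbf q'=P\Phi^{\mathrm T}\mathbf r'-\alpha\mathbf v$ and $\mathbf q=\Phi^{\mathrm T}(\mathbf r'-\alpha\boldsymbol\xi-\Phi\mathbf d)$. Therefore

$$\mathbf q-\mathbf q'=(\boldsymbol\xi^{\mathrm T}\mathbf r')\mathbf v-\alpha E\mathbf v-\Phi^{\mathrm T}\Phi\mathbf d.$$

By (7) and (12),

$$\tfrac14\|\mathbf d\|^2\le\|\Phi\mathbf d\|^2\le\delta(1+|\alpha|)\|\mathbf d\|.$$

Hence $\|\mathbf d\|\le4\delta(1+|\alpha|)$, and so $1+|\alpha|\le2(1+|\mathbf v^{\mathrm T}\mathbf h|)$. Since $\mathbf v^{\mathrm T}\mathbf q'=-\alpha$,

$$|\mathbf v^{\mathrm T}(\mathbf q+\mathbf h)|=|\boldsymbol\xi^{\mathrm T}\mathbf r'-\alpha\mathbf v^{\mathrm T}E\mathbf v-\mathbf v^{\mathrm T}E\mathbf d|\le3\delta(1+|\mathbf v^{\mathrm T}\mathbf h|).$$

By scaling, the final bound also holds for real $\mathbf v\in\Sigma_2$ with $\|\mathbf v\|\le1$. Apply it to $\operatorname{Re}\mathbf b(t)$ and $\operatorname{Im}\mathbf b(t)$ at $8N$ equispaced points, with a union bound for (13). These vectors are combinations of $\mathbf b(\pm t)$ with coefficients of modulus $1/2$, so $|\mathbf v^{\mathrm T}\mathbf h|\le\sup|\mathbf b^{\mathrm H}\mathbf h|$.

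Thus $|e|\le6\delta(1+\sup|\mathbf b^{\mathrm H}\mathbf h|)$ on this grid. By Bernstein's inequality, $\|e\|_\infty$ is at most twice its maximum on the grid. □

### 6.5. The Proof of Lemma 4

**Part (a).** Let $Q$ be the square of a monic polynomial with $p$ distinct roots in $I$, including $\operatorname{supp}\mu$. If $\|\phi\|_{C^{2p}}\le1$, Hermite interpolation gives $\phi=H+Qr$. Here $H$ is a polynomial of degree less than $2p$ with coefficients bounded by $C_p$, and $|r|\le1$. Since $|\nu(Qr)|\le\hat\mu(Q)=|\nu(Q)|$,

$$\|\nu\|_*\le C_p\max_{l\le2p}|\nu(t^l)|.\tag{14}$$

We claim that $\|\nu\|_*^2\le C_p\,\nu(K*\nu)$. Note that

$$\nu(K*\nu)=\frac12\int_{-1}^1|\nu(e^{\mathrm i\xi t})|^2\,d\xi.$$

If the claim failed, a sequence with $\|\nu\|_*=1$ would have a weak-* limit whose Fourier transform vanishes on $[-1,1]$. That transform is entire, so all moments along the sequence would tend to zero. This contradicts (14).

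Finally, $\nu(F)=\mu(F)\ge0$ gives

$$\nu(K*\nu)\le\nu(1-e)\le(1+\|e\|_{C^{2p}})\|\nu\|_*,$$

which proves (a).

**The limit certificates.** Let $\psi_l(t)=\sqrt{\pi/(2t)}\,J_{l+1/2}(t)$ be the spherical Bessel functions. They are entire, and $\psi_l(t)/t^l$ is positive at $0$. We use the identities [24, §§10.51, 10.60]

$$K(t-u)=\sum_{l\ge0}(2l+1)\psi_l(t)\psi_l(u),\qquad(2l+1)\psi_l'=l\psi_{l-1}-(l+1)\psi_{l+1}.\tag{15}$$

The series converges locally uniformly with all derivatives. Put $\gamma_n=\binom{2n}n4^{-n}$ and

$$W_n=1-\sum_{i<n}(4i+1)\gamma_i\psi_{2i}.$$

Thus $W_0=1$. Because $(2i+2)\gamma_{i+1}=(2i+1)\gamma_i$, the derivative of $W_n$ telescopes, and

$$W_n(t)=2n\gamma_n\int_0^t\psi_{2n-1}(u)\,du\qquad(n\ge1).$$

Cooke's theorem [23] states that $\int_0^tJ_\alpha>0$ for $t>0$ and $\alpha>-1$. Integration by parts shows that the decreasing factor $u^{-1/2}$ preserves this positivity. Hence $W_n$ is even, is positive for $t\ne0$, vanishes to order exactly $2n$ at $0$, and tends to $1$ at infinity.

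**Part (b).** Suppose that for every $m\ge2p$ there is a counterexample $(\mu_m,\hat\mu_m,e_m)$, with associated $\nu_m$ and $F_m$. We pass to subsequences freely.

*Step 1: the limit.* By (a), $\nu_m$ converges weak-* to some $\nu$ in the dual of $C^{2p}(I)$. Each derivative of $K*\nu_m$ is $O(1/(1+|t|))$, uniformly in $m$. So $K*\nu_m\to K*\nu$ uniformly on $\mathbb R$, and

$$F_m\to F:=1-K*\nu\quad\text{in }C^\infty(I).$$

The function $F$ is entire, is nonnegative on $I$, and tends to $1$ at infinity. Its order of vanishing at $0$ is therefore an even number $2n\ge0$.

Choose $\rho<1/2$ so that, on $[-2\rho,2\rho]$, we have $F^{(2n)}>0$ and $F$ has no zero except possibly $0$. For large $m$, Rolle's theorem shows that $F_m$ has at most $2n$ zeros in this interval, counted with multiplicity. Each is at least double. So there are at most $n$ distinct zeros, and they tend to $0$.

Let $\mu_m'$ be the part of $\hat\mu_m$ in $|t|\ge2\rho$. Testing $\nu_m$ against a fixed smooth cutoff bounds its mass. Hence $\mu'_m$ converges weakly to a measure $\mu'\ge0$, supported away from $0$, with $\mu'(F)=0$.

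*Step 2: positivity of the true measure.* Let $Q_m\to t^{2n}$ be squares of monic real polynomials that vanish at the zeros of $F_m$ near $0$. If $\phi$ is smooth and $\phi(0)>0$, then for large $m$

$$(\nu_m+\mu_m')(Q_m\phi)=\mu_m(Q_m\phi)\ge0.$$

Thus $(\nu+\mu')(t^{2n}\phi)\ge0$. By continuity this also holds when $\phi(0)=0$, and applying it to $\pm\phi$ then gives equality. Consequently,

$$\beta:=\nu(\psi_{2n})\ge-\mu'(\psi_{2n}),\qquad\nu(\psi_l)=-\mu'(\psi_l)\quad(l>2n).\tag{16}$$

*Step 3: identification of $F$.* Expand $K*\nu$ by (15). Since $F-W_n$ vanishes to order at least $2n$, the terms with $l<2n$ agree with those of $1-W_n$. In particular,

$$\nu(\psi_{2i})=\gamma_i\qquad(i<n).\tag{17}$$

By (16),

$$F=W_n-(4n+1)\beta\psi_{2n}+\sum_{l>2n}(2l+1)\mu'(\psi_l)\psi_l.$$

Since $W_n=W_{n+1}+(4n+1)\gamma_n\psi_{2n}$, the inequality $F^{(2n)}(0)>0$ means $\beta<\gamma_n$. Integrate the expansion against $\mu'$. The series contributes a sum of squares, so

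$$0\ge\mu'(W_n)-(4n+1)\beta\,\mu'(\psi_{2n}).\tag{18}$$

If $\beta<0$, then $\mu'(\psi_{2n})>0$ by (16), and the right side of (18) is positive. Therefore $\lambda=\beta/\gamma_n$ lies in $[0,1)$. Now (18) reads $\mu'((1-\lambda)W_n+\lambda W_{n+1})\le0$, which forces $\mu'=0$. We conclude that

$$F=(1-\lambda)W_n+\lambda W_{n+1}.$$

This function is positive away from $0$ and bounded away from zero on $|t|\ge1$. So for large $m$ the second assertion of (b) holds. Moreover, $F_m$ has at most $n$ distinct zeros in all of $I$, and they tend to $0$.

*Step 4: the count.* Now let $Q_m\to t^{2p}$ be squares of monic real polynomials vanishing on $\operatorname{supp}\mu_m$, and take $\phi=\psi_{2p}/t^{2p}$. Since $\operatorname{supp}\hat\mu_m$ shrinks to $0$,

$$\nu_m(Q_m\phi)=-\hat\mu_m(Q_m\phi)\le0$$

for large $m$. Hence $\nu(\psi_{2p})\le0$, and (17) excludes $n>p$. Both assertions of (b) thus hold for large $m$, a contradiction. □

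### 6.6. The Proof of Theorem 2

We have $\mathbf b(t)^{\mathrm H}\mathbf b(u)=\mathcal K(u-t)$, where $\mathcal K(t)=N^{-1}\sum_{n=1}^Ne^{\mathrm int/N}$. Its real part is

$$K_N(t)=\frac{\sin t}{2N}\cot\frac t{2N}+\frac{\cos t-1}{2N}.$$

Abel summation, and the analyticity of $\cot x-1/x$ on $|x|<\pi$, give

$$|\mathcal K^{(l)}(t)|\le\frac C{1+|t|}\quad(|t|\le\pi N),\qquad|(K_N-K)^{(l)}(t)|\le\frac{C_l}N\quad(|t|\le4N).\tag{19}$$

**Parts 1 and 2.** We use a primal-dual witness, as in [4]. Let $m=\max_{p'\le p}m(p')$, and take $A_p\ge m$. Let $U_i$ be the closed interval of radius $1$ about $N\theta_i$. Solve (5) with $\Psi=\Phi$ and $U=\bigcup U_i$, and work on the event of Lemma 3.

Let $\nu_i$ be the part of $\nu=\mu^*-\hat\mu$ in $U_i$, and let $B=\max_i\|\nu_i\|_*$. Then

$$\eta=K_N*\nu+e.$$

By Bernstein's inequality, every derivative of $e$ is bounded by $\|e\|_\infty$.

If $N\theta_i$ is the centre nearest to $t$, then $|t-N\theta_{i'}|\ge N|\theta_i-\theta_{i'}|/2$ for all $i'$. Hence (8) and (19) give $\sup|\mathbf b^{\mathrm H}\mathbf h|\le C_pB$. They also show that $e_i=\eta-K*\nu_i$ satisfies, at such $t$ and for $l\le m$,

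$$|e_i^{(l)}(t)|\le\delta(1+C_pB)+C_p\Big(\frac1{A_p}+\frac1N\Big)B\le\delta'(1+B).$$

Here $\delta'$ can be made as small as desired, in terms of $p$, by choosing $\delta$ small and then $A_p$ large. This uses $N\ge M\ge A_p\log N$.

By (6), each cluster is a local solution. Lemma 4(a) gives $B\le C_p(1+\delta'(1+B))$, so $B\le C_p$ when $\delta'$ is small. We may therefore arrange that $\delta'(1+B)<1/m$.

Lemma 4(b), applied with order $p_i$, shows that $\eta=1$ at no more than $p_i$ points of $U_i$. At every point outside $U$, its second assertion gives

$$1-\eta\ge1/m-\delta'(1+B)>0.$$

Thus (6) holds on all of $\mathbb T$, and $\hat\mu$ solves the unrestricted problem. The solution is unique by Proposition 1 and the linear independence of at most $N$ distinct atoms. This proves part 1, and $B\le C_p$ gives part 2.

**Part 3.** We test against interpolating polynomials, as in the moment comparisons of [19]. Let $t_a$ and $\hat t$ be the true and the estimated positions in cluster $i$. Apply part 2 to the polynomial $\prod_{b\ne a}(t-t_b)\prod_{\hat t}(t-\hat t)$, whose degree is less than $2p$. This gives

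$$c_a\,d^{p_i-1}\prod_{\hat t}|t_a-\hat t|\le C_p\varepsilon.\tag{20}$$

If no $\hat t$ were within $d/3$ of $t_a$, the product would be at least $(d/3)^{p_i}$. That contradicts the amplitude hypothesis when its constant is large enough.

So each $t_a$ has an estimated line $\hat t_a$ within $d/3$. These lines are distinct, and by part 1 there are no others. The remaining factors in (20) are at least $2d/3$, which gives the position bound.

Next use $\phi(t)=\prod_{b\ne a}(t-t_b)(t-\hat t_b)$. Part 2 gives $|c_a\phi(t_a)-\hat c_a\phi(\hat t_a)|\le C_p\varepsilon$. Also

$$|\phi(\hat t_a)|\ge(d/3)^{2p_i-2},\qquad\Big|\frac{\phi(t_a)}{\phi(\hat t_a)}-1\Big|\le\frac{C_p|t_a-\hat t_a|}d.$$

Combined with the position bound, these give the amplitude bound. □

### 6.7. The Proof of Theorem 3

Let $r=s/2$ and $L=2\pi\lfloor(\log r)/(4\pi)\rfloor$. Place the lines at

$$t_{\pm j}=\pm(\pi/2+Lj),\qquad1\le j\le r.$$

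For large $A$, we have $L\ge(\log s)/3$, $\sum_i1/|t_i|\ge3$ and $|t_i|\le N/2$. Work on the event of Lemma 3 with $U=\mathbb T$.

Suppose that $\hat\mu$ is supported in the intervals $U_i=[t_i-1,t_i+1]$. Define $\nu_i$ and $B$ as in Section 6.6, with $p=1$. Since $(\log s)/L\le3$, (19) gives $\sup|\mathbf b^{\mathrm H}\mathbf h|\le CB$. On $|t|\le N$ it also gives

$$\eta=K*\nu+\tilde e,\qquad\|\tilde e\|_{C^2}\le\delta(1+CB)+CsB/N\le\delta'(1+B),$$

where $\delta'$ can be made as small as desired.

*Step 1: $B$ is bounded.* Let $f_i=\sum_{j\ne i}K*\nu_j$. The function $K''+K=-2K'/t$ and its derivatives are $O(t^{-2})$. Hence

$$|f_i''+f_i|\le CB/L^2\quad\text{on }|t-t_i|\le L/2.$$

By variation of constants, $f_i$ is within $CB/L$ in $C^2$ of a sinusoid of frequency $1$ on this interval. Evaluate $\eta\le1$ at a crest of that sinusoid with $L/4\le|t-t_i|\le L/2$. There $|K*\nu_i|\le CB/L$, so the amplitude of the sinusoid is at most $1+\delta'(1+B)+CB/L$.

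Lemma 4(a), with perturbation $f_i+\tilde e$, now gives $B\le C(1+\delta'(1+B)+B/L)$. Thus $B\le C$.

We may therefore assume that $|\tilde e|\le0.1$. Also $\|\eta\|_{C^2(U_i)}\le C$, so

$$(c_i/\varepsilon)(1-\eta(t_i))=\nu_i(1-\eta)\le C.$$

For large $A$ this yields $\eta(t_i)\ge0.9$.

*Step 2: a test function.* Put $G(t)=K(t)-\sum_iK(t-t_i)/|t_i|$. By Step 1,

$$\nu(G)=(K*\nu)(0)-\sum_i\frac{(K*\nu)(t_i)}{|t_i|}\le1.1-0.8\cdot3<-1.\tag{21}$$

Since $\cos t_i=0$, $\sin t_i=\operatorname{sign}t_i$ and $\sum_i1/t_i=0$, partial fractions give

$$G(t)=\frac1t\Big(\sin t+\cos t\sum_i\frac1{t-t_i}\Big).$$

For $t=t_i+u$ with $|u|\le1$, this becomes

$$G(t)=\frac1{|t|}\Big(\cos u-\frac{\sin u}u\Big)-\frac{\sin u}{|t|}H_i(t),\qquad H_i(t)=\sum_{j\ne i}\frac1{t-t_j}.$$

The first term is nonpositive and vanishes at $t_i$. Its integral against $\nu_i$ is therefore nonnegative.

For $i>0$, summing over the two arithmetic progressions gives, on $U_i$,

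$$H_i(t)=\frac1L\Big(\sum_{l=r-i+1}^{r+i}\frac1l-\frac1i\Big)+O(L^{-2}).$$

The first two derivatives of $H_i$ are $O(L^{-2})$, and the case $i<0$ is symmetric. Hence

$$\nu(G)\ge-\frac{CB}{L^2}\sum_{i=1}^r\frac1i\log\frac{2er}{r+1-i}\ge-\frac{C\log r}{L^2}.$$

For large $s$ this contradicts (21). So some line lies outside $\bigcup U_i$.

*Step 3: more than $s$ lines.* Consider the trigonometric polynomial

$$\phi_i(\omega)=\big(\cos(\omega-\omega_i)-\cos(1/N)\big)\prod_{j\ne i}\big(1-\cos(\omega-\omega_j)\big),$$

of degree $s\le N$. It is positive at $\omega_i$, zero at the other true frequencies, and nonpositive for $N\omega\notin U_i$. If $U_i$ contains no estimated line, then $\nu(\phi_i)\ge(c_i/\varepsilon)\phi_i(\omega_i)$.

On the other hand, $|\nu(\phi_i)|\le C_N(\|\mathbf h\|+|\nu(1)|)$. Both $\mu^*$ and $\hat\mu$ attain the atomic norm, the former by the certificate of Section 6.2. That norm is Lipschitz, so $|\nu(1)|\le C_N\|\mathbf h\|$. Since $\|\mathbf h\|\le12\sqrt s$, we get $c_i/\varepsilon\le C_N$.

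Above this threshold every $U_i$ contains a line, in addition to the line found in Step 2. □
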